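# THE PRICE OF CONTINUOUS KRAUS SELECTION: TIGHT BOUNDS FOR TRACKING PU(p) AT PRIME p

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State-space models with quantum-channel transitions (CPTP-SSMs) were recently shown to track the group $PU(n)$ with qudit dimension $d=n$ and $r=1$ Kraus operator. That guarantee chooses the operator separately for each input, whereas a network must compute it from the input. We study tracking at all lengths when the Kraus operators and the readout are continuous functions, allowing any finite number of heads. For prime $p$, one layer can track $PU(p)$ if and only if $d\ge p^2-1$ or $r\lfloor d/p\rfloor\ge p$. With arbitrary depth, tracking is possible if and only if $(d,r)$ is coordinatewise at least $(p^2-1,1)$, $(2p,2)$, or $(p,p)$, and two layers suffice. Inside these regions tracking is exact. Outside them, the worst-case error is no better than that of predicting zero. In particular, no stack of continuously selected rank-one qubit heads tracks $SO(3)$. For every $n$, one layer with $d=n$, the published affine selector, and a nonsingular normalization needs exactly $r=n$.

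## 1 INTRODUCTION

State tracking has become a standard measure of the expressivity of state-space models (SSMs) (Merrill et al., 2024). CPTP-SSM extends it from finite automata to continuous groups (Anonymous, 2026). Each head holds a $d\times d$ density matrix, and each token selects a channel through $r$ Kraus operators. In that work, $d$ determines the representable groups and $r$ determines the available dissipation. Its Proposition 2 tracks $PU(n)$ at $d=n$ and $r=1$, which includes $SO(3)\cong PU(2)$ on a qubit.

This guarantee concerns the transition family. Its proof picks a unitary representative of each group element, and its authors note that one input projection need not realize such a choice. Over a finite alphabet the distinction is harmless. Over $PU(n)$ it matters, because representatives cannot be chosen continuously (Gavorová et al., 2020).

That fact alone gives no lower bound for a network. A head need not apply the rotation it reads. It can use an ancilla, encode the product in a history-dependent way, or share the work with other heads and a nonlinear readout. In a deep stack, lower layers can also buffer the inputs and spread an update over time. Both ancillas and depth do in fact lower the cost.

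We determine how far they can lower it. For prime $p$ and continuous Kraus operators and readout, we find every pair $(d,r)$ that can track $PU(p)$ at all lengths, both in one layer and at arbitrary depth (Table 1). The Kraus budget turns out to limit even noiseless, reversible tracking. The main step is to show that, below the threshold, no layer can permanently remember whether an input has travelled around a noncontractible loop. For the published affine selector in one layer, with nonsingular normalization, we also settle the case $d=n$ for all $n$.

## 2 BACKGROUND

### 2.1 CPTP-SSM

A head has a state $\rho$ in the set $\mathcal D_d$ of density matrices and updates it by

$$\Phi[\rho]=\sum_{\ell=1}^rK_\ell\rho K_\ell^\dagger,\qquad \sum_\ell K_\ell^\dagger K_\ell=I.$$

Channels do not increase the trace norm of Hermitian matrices. The published selector computes matrices $Z_\ell$ affinely from the layer input and sets

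$$S=\sum_\ell Z_\ell^\dagger Z_\ell,\qquad K_\ell=Z_\ell S^{-1/2}.\tag{1}$$

It is continuous wherever $S\succ0$.

### 2.2 Compact Groups and Line Bundles

For $g\in PU(n)$, let $U_g$ be any unitary representative, $\mathrm{Ad}_g$ its conjugation channel, and $A_g\in SO(n^2-1)$ its matrix in Bloch coordinates. We use the following standard facts (Bröcker & tom Dieck, 1985).

- $PU(n)$ is simple, $\pi_1(PU(n))=\mathbb Z_n$, and every nontrivial representation of $PU(n)$ has dimension at least $n^2-1$.
- A compact connected Lie group has $\pi_2=0$. The torsion of its fundamental group is the fundamental group of its commutator subgroup.
- If a simply connected compact simple group has a central element of odd prime order $p$, then it is $SU(m)$ with $p\mid m$, or $E_6$ with $p=3$.

A continuous map $\kappa\colon B\to PU(m)$ defines a line bundle $L(\kappa)$ with fibers $\mathbb CU_{\kappa(b)}$. If this bundle is trivial, then $\kappa$ lifts to $U(m)$. Since $\pi_1(U(m))=\mathbb Z$, the map $\kappa$ then kills all torsion in $\pi_1(B)$.

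**Lemma 1 (Line bundles).** *Let $p$ be prime. A complex line bundle over $PU(p)$ that embeds in a trivial bundle of rank $m<p$ is trivial.*

Indeed, such a bundle is pulled back from $\mathbb{CP}^{m-1}$, so $c_1^m=0$. Every nonzero class in $H^2(PU(p);\mathbb Z)\cong\mathbb Z_p$ has a nonzero $(p-1)$th power (Baum & Browder, 1965), so $c_1=0$.

### 2.3 Compact Monoids of Channels

A compact monoid $\mathcal S$ contains an idempotent $e$ such that $\mathcal K=e\mathcal Se$ is a compact group (Hofmann & Mostert, 1966). We call $\mathcal K$ a *core* of $\mathcal S$.

If $e$ is a channel on $M_d$, then in a suitable basis its image is $0\oplus\bigoplus_iM_{d_i}\otimes\omega_i$ for fixed density matrices $\omega_i$ (Lindblad, 1999; Blume-Kohout et al., 2010). The core acts faithfully on $\bigoplus_iM_{d_i}$ by channels with channel inverses, hence by $*$-automorphisms. It is therefore a Lie group, with identity component $\mathcal K^0\subseteq\prod_iPU(d_i)$. Each block has an encoder $\mathcal E_i[\rho]=\rho\otimes\omega_i$ and a decoding channel $\mathcal R_i$ such that

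$$\mathcal R_i\mathcal E_i=\mathrm{id},\qquad k\,\mathcal E_i=\mathcal E_i\,\mathrm{Ad}_{k_i}\quad(k\in\mathcal K^0).\tag{2}$$

The same holds for tuples of channels, with the blocks of all heads listed together.

## 3 METHOD

### 3.1 State Tracking with Continuous Selection

The tokens are the elements of $G=PU(n)$, $n\ge2$, presented as the matrices $A_g$. A word $w=g_1\dots g_t$ has product $g_w=g_t\cdots g_1$.

**Definition 1 (Stack).** *A $(d,r)$-stack has finitely many layers, each with finitely many heads of dimension $d$. The $r$ Kraus operators of a head are continuous functions of the current token and the updated states of earlier layers. The readout $\hat A$ is a continuous function of the joint state.*

We write $T_g$ and $T_w$ for the updates of the joint state, and $x_w$ for the state reached from a fixed initial state. Padding turns a $(d,r)$-stack into a $(d',r')$-stack whenever $d'\ge d$ and $r'\ge r$.

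**Definition 2 (Tracking).** *A stack tracks $G$ exactly if $\hat A(x_w)=A_{g_w}$ for every $w$. It tracks $G$ weakly if*

$$\sup_w\|\hat A(x_w)-A_{g_w}\|_F^2<n^2-1.$$

The right side is the error of the zero predictor. Our constructions track exactly, and our lower bounds exclude even weak tracking.

| Kraus budget | Pointwise choice (sufficient) | Continuous, one layer | Continuous, any depth |
|---|---|---|---|
| $r=1$ | $p$ | $p^2-1$ | $p^2-1$ |
| $2\le r<p$ | $p$ | $p\lceil p/r\rceil$ | $2p$ |
| $r\ge p$ | $p$ | $p$ | $p$ |

Table 1: **Qudit dimension for tracking $PU(p)$, $p$ prime.** The pointwise column is from Anonymous (2026). The continuous columns are exact minima, by Theorems 1 and 2.

### 3.2 Constructions

In one layer, the phase of $U_g$ can be cancelled against a few columns of $\overline{U_g}$, whose entries are divided between an ancilla and the Kraus index.

**Proposition 1 (One layer).** *For every $n$, a one-layer $(d,r)$-stack tracks $PU(n)$ exactly if $d\ge n^2-1$ or $r\lfloor d/n\rfloor\ge n$. Its selector has the form (1) with $S=I$.*

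A second layer can divide the entries over time instead. The first layer buffers a block of $n$ tokens. The second applies their product in $n$ partial transfers, at least one of which is complete.

**Proposition 2 (Two layers).** *For every $n$, a two-layer $(2n,2)$-stack tracks $PU(n)$ exactly.*

### 3.3 Limits of Expressivity

At prime dimension these constructions cannot be improved. All proofs are in Appendix A.

**Theorem 1 (One layer).** *Let $p$ be prime. Some one-layer $(d,r)$-stack tracks $PU(p)$ weakly if and only if $d\ge p^2-1$ or $r\lfloor d/p\rfloor\ge p$. If neither holds and the tokens are independent and Haar distributed, then every one-layer $(d,r)$-stack satisfies*

$$\liminf_{t\to\infty}\ \mathbb E_{|w|=t}\|\hat A(x_w)-A_{g_w}\|_F^2\ge p^2-1.$$

**Theorem 2 (Any depth).** *Let $p$ be prime. Some $(d,r)$-stack tracks $PU(p)$ weakly if and only if*

$$d\ge p^2-1,\qquad\text{or}\quad d\ge2p\text{ and }r\ge2,\qquad\text{or}\quad d\ge p\text{ and }r\ge p.$$

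*In each case two layers suffice for exact tracking.*

For $r=2$ and $p\ge5$, a second layer thus lowers the least dimension from $p(p+1)/2$ to $2p$. Further layers do not lower it again.

**Theorem 3 (Affine selection).** *Let $n\ge2$ be arbitrary. Consider one-layer $(n,r)$-stacks with selector (1), where each $Z_\ell$ is affine in $A_g$ and $S\succ0$ for every $g$. Some such stack tracks $PU(n)$ weakly if and only if $r\ge n$.*

**Consequences for $SO(3)$.** No depth or width allows continuously selected rank-one qubit heads to track rotations. Two Kraus operators suffice, namely $K_\ell=\overline{U_{\ell1}}\,U$ with $U=U_g$.

This is consistent with the accuracy that Anonymous (2026) report at $r=1$. Their evaluation has finite length, and (1) is allowed to be singular. For example, $Z=\overline{U_{11}}\,U$ gives the correct channel except on the null set $U_{11}=0$. Our lower bounds use continuity only over the closure of the reachable states, so they show that such degeneration is unavoidable. Below the thresholds, if a tracker with a continuous readout obtains its Kraus operators by normalizing continuous $Z_\ell$, then the smallest eigenvalue of $S$ in some head is not bounded away from zero.

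## 4 CONCLUSION

For prime $p$, we found the exact trade-off between dimension, Kraus budget, and depth for tracking $PU(p)$ at all lengths with continuous selection and readout. At $d=p$, the budget $r=1$ of the pointwise guarantee becomes $r=p$ at every depth. Kraus operators therefore have a role besides dissipation: they allow a reversible update to be selected continuously.

**Limitations and future work.** Theorems 1 and 2 need $p$ prime, and for composite $n$ we settle only the setting of Theorem 3. The tokens are noiseless, the arithmetic is exact, and the layers contain no separate temporal convolution. Proposition 2 uses a nonlinear selector and readout. The lower bounds do not estimate the length at which tracking fails, and for deep stacks they concern worst-case inputs only.

## REFERENCES

A. Ahlbrecht, F. Richter, and R. F. Werner. How long can it take for a quantum channel to forget everything? arXiv:1205.0693, 2012.

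Anonymous. CPTP-SSM: Expanding state tracking to continuous groups with uncertainty. Submitted to ICLR 2027, 2026.

P. F. Baum and W. Browder. The cohomology of quotients of classical groups. *Topology*, 3, 1965.

R. Blume-Kohout, H. K. Ng, D. Poulin, and L. Viola. Information-preserving structures: A general framework for quantum zero-error information. *Physical Review A*, 82, 2010.

R. Bowen. Entropy for group endomorphisms and homogeneous spaces. *Transactions of the AMS*, 153, 1971.

T. Bröcker and T. tom Dieck. *Representations of Compact Lie Groups*. Springer, 1985.

K. de Leeuw and I. Glicksberg. Applications of almost periodic compactifications. *Acta Mathematica*, 105, 1961.

R. Ellis, S. Glasner, and L. Shapiro. Proximal-isometric (PI) flows. *Advances in Mathematics*, 17, 1975.

Z. Gavorová, M. Seidel, and Y. Touati. Topological obstructions to implementing quantum if-clause. arXiv:2011.10031, 2020.

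G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

K. H. Hofmann and P. S. Mostert. *Elements of Compact Semigroups*. Merrill, 1966.

Z. Jia. Non-commutative Lie-algebraic state-space models: Finite-division variety laws, semidirect cascades, and gradient saddle escape. arXiv:2610.00329, 2026.

E. Knill and R. Laflamme. Theory of quantum error-correcting codes. *Physical Review A*, 55, 1997.

G. Lindblad. A general no-cloning theorem. *Letters in Mathematical Physics*, 47, 1999.

W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.

V. L. Popov. Contraction of the actions of reductive algebraic groups. *Mathematics of the USSR-Sbornik*, 58, 1987.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. *ICLR*, 2026.

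Y. Zhou, C. Barnes, J. Lu, J. Yang, and H. Li. On the continuity of rotation representations in neural networks. *CVPR*, 2019.

## A PROOFS

Propositions 1 and 2 give the sufficiency statements of all three theorems. Appendices A.3–A.7 prove necessity.

### A.1 Proof of Proposition 1

For $d=n^2-1$, take the single Kraus operator $A_g$, and start finitely many heads at states that span the Hermitian matrices. The joint state is a continuous function of $g_w$ that determines $A_{g_w}$ up to sign. It therefore determines $g_w$, because $G$ has trivial center. The inverse function is continuous by compactness, and Tietze's theorem gives a readout.

In the other case, put $k=\min(n,\lfloor d/n\rfloor)$, so that $kr\ge n$. Pad the first $k$ columns of $\overline{U_g}$ with zero rows to obtain a $kr\times k$ isometry, and cut it into square blocks $V_1,\dots,V_r$. On $\mathbb C^n\otimes\mathbb C^k$, set

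$$K_\ell=U_g\otimes V_\ell.$$

These operators satisfy completeness. Their nonzero entries have the form $U_{ab}\overline{U_{cf}}$, so they are entries of $\mathrm{Ad}_g$ and are affine in $A_g$. The reduced state on $\mathbb C^n$ evolves by $\mathrm{Ad}_g$, so a spanning set of initial states gives a linear readout. □

### A.2 Proof of Proposition 2

*Buffer.* One qubit head rotates by $2\pi/n$ per token and records $t\bmod n$. For each entry $a\in[-1,1]$ of $A_g$, another head has basis $|0\rangle,\dots,|m\rangle$, where $m=2n-1$. With $|\psi\rangle=(|0\rangle+e^{ia}|1\rangle)/\sqrt2$, it uses

$$K_1=|\psi\rangle\langle0|+\sum_{j=1}^{m-1}|j+1\rangle\langle j|,\qquad K_2=|\psi\rangle\langle m|.$$

These operators satisfy completeness and preserve a uniform diagonal. On states with uniform diagonal, the update gives $\rho'_{10}=e^{ia}/(2n)$ and $\rho'_{j+1,0}=\rho_{j0}/\sqrt2$ for $1\le j<m$. Start at the state reached from $I/(2n)$ after $m$ identity tokens. The first layer then determines $g_t,\dots,g_{t-2n+2}$ continuously, with the convention $g_s=1$ for $s\le0$.

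*Transfer.* Write $t=bn+j$ with $0\le j<n$. The buffer determines $h_b=g_{bn}\cdots g_{(b-1)n+1}$. Let $U$ represent $h_b$, with first column $(u_0,\dots,u_{n-1})$, and put

$$c_j=\overline{u_j}/\max_i|u_i|,\qquad N=c_jU.$$

The contraction $N$ is independent of the phase of $U$ and continuous in $h_b$. A second-layer head on $\mathbb C^n\otimes\mathbb C^2$ uses

$$K_1=\sqrt{I-N^\dagger N}\otimes|0\rangle\langle0|+I\otimes|1\rangle\langle1|,\qquad K_2=N\otimes|1\rangle\langle0|.$$

When $j=n-1$, both operators are followed by the real qubit rotation that takes $|1\rangle$ to $|0\rangle$. The contraction and the rotation angle are continuous on the closed set of valid buffer states and take values in closed convex sets. They therefore extend continuously to all first-layer states.

Fix a state $\sigma_0$, define $\sigma_{b+1}=\mathrm{Ad}_{h_b}[\sigma_b]$, and start the head at $\sigma_0\otimes|1\rangle\langle1|$. By induction, its state at time $t$, before any qubit rotation, is

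$$s\,\sigma_b\otimes|0\rangle\langle0|+(1-s)\,\sigma_{b+1}\otimes|1\rangle\langle1|,\qquad s=\prod_{i\le j}(1-|c_i|^2).$$

Some $|c_i|$ equals one, so $s=0$ at $j=n-1$, and the next block starts from $\sigma_{b+1}\otimes|0\rangle\langle0|$.

*Readout.* For $j<n-1$, apply $\mathrm{Ad}_{h_b}$ to the first diagonal block and add the second to obtain $\sigma_{b+1}$. For $j=n-1$, read it from the first block. Applying the buffered tokens $g_{bn+1},\dots,g_t$ then gives $\mathrm{Ad}_{g_w}[\sigma_0]$. A spanning set of states $\sigma_0$ yields $A_{g_w}$, and this readout extends by Tietze's theorem. □

### A.3 Three Auxiliary Lemmas

A set is *invariant* if every $T_g$ maps it into itself. A nonempty compact invariant set is *minimal* if it contains no smaller one, or equivalently if all its orbits are dense. A stack *carries* $G$ if there are a nonempty compact invariant set $X$ and a continuous map $\tau\colon X\to G$ with $\tau(T_gx)=g\,\tau(x)$.

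**Lemma 2 (Exactness).** *Suppose that a stack tracks $G$ weakly, or that a nonempty compact invariant set has a continuous equivariant map to $G/H$ for a closed subgroup $H\ne G$. Then finitely many parallel copies of the stack carry $G$.*

*Proof.* Assume weak tracking. Let $Z$ be a minimal subset of the closure of $\{(x_w,g_w)\}$ under the updates $(x,a)\mapsto(T_gx,ga)$. Each right translate $Zh$ is minimal, so it equals $Z$ or is disjoint from it. The fibers of $Z$ over the states are therefore cosets of the closed subgroup $H=\{h:Zh=Z\}$.

If $H=G$, then some fixed $\hat A(x)$ has squared error below $n^2-1$ against every $A_a$. This is impossible, because the Haar average of that error is $\|\hat A(x)\|_F^2+n^2-1$. So $H\ne G$. The map sending a state to its coset is equivariant, and it is continuous because its graph is compact. This reduces the first hypothesis to the second.

Under the second hypothesis, the map is onto $G/H$. Since $G$ is simple, the conjugates of $H$ have trivial intersection. Descending chains of compact Lie groups terminate, so finitely many conjugates suffice. Hence some $\xi\in(G/H)^m$ has trivial stabilizer. In $m$ copies of the stack, take $X$ to be the preimage of $G\xi\cong G$. □

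**Lemma 3 (Torsion).** *Let $p$ be prime and let $\mathcal K^0\subseteq\prod_iPU(d_i)$ be a closed connected subgroup, with every $d_i<p^2-1$. Let $B$ be a connected finite complex with $\pi_1(B)=\mathbb Z_p$. If $\kappa\colon B\to\mathcal K^0$ is nontrivial on $\pi_1$, then some $i$ has $p\mid d_i$ and $L(\kappa_i)$ nontrivial.*

*Proof.* By Section 2.2, it suffices to find a coordinate $\kappa_i$ that is nontrivial on $\pi_1$. Suppose there is none. Then $\kappa$ lifts to the identity component of the preimage of $\mathcal K^0$ in $\prod_iSU(d_i)$, so the fundamental group of that component has an element of order $p$. Write the universal cover of its commutator subgroup as a product $\prod_jH_j$ of simply connected compact simple groups. This product has a central element $z=(z_j)$ of order $p$ that acts trivially on every $\mathbb C^{d_i}$.

Each $H_j$ acts nontrivially in some dimension below $p^2-1$. This excludes $E_6$ when $p=3$, and it leaves only $SU(2)$ when $p=2$. So whenever $z_j\neq1$, we have $H_j=SU(m)$ with $p\mid m$, and $z_j$ generates the center of the subgroup $SU(p)\otimes I$.

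Fix such a $j$, and take an irreducible summand $\bigotimes_lV_l$ of some $\mathbb C^{d_i}$ with $V_j$ nontrivial. If $z_j$ acts trivially on $V_j$, then $V_j$ restricts to a nontrivial representation of $PU(p)$, so $\dim V_j\ge p^2-1$. Otherwise some other $z_l$ must act nontrivially on $V_l$, so $\dim V_j\dim V_l\ge p^2$. Both contradict $d_i<p^2-1$. □

The third lemma is the dimension count behind the error-correction conditions of Knill & Laflamme (1997).

**Lemma 4 (Decodable operators).** *Let $\mathcal R\colon M_d\to M_m$ be a channel with Kraus operators $R_a$. The space $\mathcal M=\{V\in\mathbb C^{d\times m}:R_aV\in\mathbb CI\text{ for all }a\}$ has dimension at most $\lfloor d/m\rfloor$.*

*Proof.* For $V,V'\in\mathcal M$, the matrix $V^\dagger V'=\sum_a(R_aV)^\dagger R_aV'$ is scalar. A Hilbert–Schmidt orthogonal basis of $\mathcal M$ therefore consists of injective matrices with pairwise orthogonal ranges. □

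### A.4 Proof of Theorem 1

Assume $d<p^2-1$ and $r\lfloor d/p\rfloor<p$. We show that no one-layer $(d,r)$-stack carries $G$. By Lemma 2, this excludes weak tracking.

*A map into the core.* Suppose that $(X,\tau)$ carries $G$. Let $\mathcal S$ be the closure of the tuples of channels $\Phi_w$, with core $\mathcal K=e\mathcal Se$. Fix $x\in X$ and define $\chi(F)=\tau(Fx)\tau(x)^{-1}$. This map is continuous and sends $\Phi_w$ to $g_w$, so it is a homomorphism, and $\chi(e)=1$. With $k_*=e\Phi_1e$, the map

$$\kappa(g)=k_*^{-1}\,e\Phi_ge\tag{3}$$

is continuous and satisfies $\kappa(1)=e$. It therefore takes values in $\mathcal K^0$, and $\chi\circ\kappa=\mathrm{id}_G$.

*Counting operators.* In particular, $\kappa$ is nontrivial on $\pi_1$. Lemma 3 gives a block $i$ of some head with $d_i\ge p$ and $L(\kappa_i)$ nontrivial. In that head, put $\mathcal R=\mathcal R_ik_*^{-1}e$. By (2),

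$$\mathcal R\,\Phi_g\,\mathcal E_i=\mathrm{Ad}_{\kappa_i(g)}.$$

Let $E$ be a nonzero Kraus operator of $\mathcal E_i$. Every $R_aK_\ell(g)E$ is then a multiple of $U_{\kappa_i(g)}$. Hence

$$W\mapsto\big(K_\ell(g)EW^\dagger\big)_{\ell=1}^r,\qquad W\in\mathbb CU_{\kappa_i(g)},$$

takes values in $\mathcal M^r$, with $\mathcal M$ as in Lemma 4. The map is antilinear, and it is injective by completeness. It embeds the conjugate of $L(\kappa_i)$ in a trivial bundle of rank at most $r\lfloor d/p\rfloor<p$, contradicting Lemma 1.

*Haar inputs.* For continuous functions $f$ from the joint state space to $\mathbb C^{p^2-1}$, define

$$Pf(x)=\int_GA_g^\top f(T_gx)\,dg.$$

This operator is a contraction in the supremum norm. In one layer every $T_w$ is non-expansive, so each orbit $\{P^tf\}$ is equicontinuous and hence relatively compact. For such an operator, either $P^tf\to0$ for all $f$, or there is an eigenvalue of modulus one (de Leeuw & Glicksberg, 1961).

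Suppose $Pf=\lambda f$ with $|\lambda|=1$ and $\max_x\|f(x)\|_2=1$. Wherever $\|f(x)\|_2=1$, strict convexity gives $f(T_gx)=\lambda A_gf(x)$ for every $g$. These points form a compact invariant set on which $x\mapsto\mathbb Cf(x)$ is equivariant. The complexified adjoint representation fixes no line, so the preimage of one orbit satisfies the second hypothesis of Lemma 2. This is impossible by the first part of the proof.

Thus $P^tf\to0$ for all $f$. Applying this to the columns of $\hat A$ gives $\mathbb E[A_{g_w}^\top\hat A(x_w)]\to0$. Expanding the squared error completes the proof. □

### A.5 The Structure of a Deep Stack

A *cascade* is a nonempty compact subset $X$ of a product $V_1\times\dots\times V_m$ of finite-dimensional normed spaces, together with maps $T_g\colon X\to X$ of the form

$$(T_gx)_i=\Psi_i(g,x_{<i})\,x_i.$$

Here each $\Psi_i$ is continuous and takes values in the linear contractions. We allow $m=0$, when $X$ is a point. Compact invariant sets of a stack are cascades once the heads are ordered by layer.

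The maps $T_g$ can expand distances. The next lemma shows that one word can nevertheless steer every state through a given open set.

**Lemma 5 (Sweeping).** *Let $X$ be a minimal cascade, $O\subseteq X$ a nonempty open set, and $v$ a word. There is a word $w$ such that, for every $x\in X$, some prefix of $w$ has the form $uv$ with $T_ux\in O$.*

*Proof.* Choose a nonempty open $O'\subseteq X$ and $\eta>0$ such that all points of $X$ within distance $\eta$ of $O'$, in the maximum norm, lie in $O$. By minimality and compactness, there are words $u_1,\dots,u_N$ such that each point is sent into $O'$ by one of them. Let $\Delta$ be the total real dimension, and choose $s\ge1$ with

$$\theta=5^\Delta(1-1/N)^s<1.$$

A *round* is a concatenation of $s$ blocks of the form $u_jv$. There are finitely many prefixes $u$ of rounds. For each, $(T_ux)_i$ is obtained from $x_i$ by a contraction that is uniformly continuous in $x_{<i}$. We can therefore choose positive $\eta_m,\dots,\eta_1\le\eta/2$, in this order, so that the norm $|x|=\max_i\|x_i\|/\eta_i$ satisfies

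$$|x-x'|\le1\ \Longrightarrow\ |T_ux-T_ux'|\le2\tag{4}$$

for all these prefixes and all $x,x'\in X$.

Call an initial point a *survivor* if the word built so far has no prefix of the required kind for it. Suppose that $J$ unit balls with centers in $X$ cover the current positions of the survivors. Append a round whose indices are independent and uniform.

In each block, conditionally on the earlier blocks, a given center has probability at least $1/N$ of lying in $O'$ just before $v$. When this happens, (4) shows that no point of its ball survives. Some round therefore leaves survivors from at most $J(1-1/N)^s$ balls. By (4) and a volume bound, the image of each ball is covered by $5^\Delta$ unit balls centered in $X$. The number of balls falls to at most $\theta J$, and after finitely many rounds it is zero. □

Now place a head over a minimal cascade $X$, with Kraus operators continuous on $G\times X$. Write $\Phi_w(x)$ for the channel it accumulates while reading $w$ from $x$. We track this channel in place of the state of the head:

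$$T_g(x,F)=(T_gx,\ \Phi_g(x)F).$$

Linear maps on Hermitian matrices carry the norm induced by the trace norm. We write $(x,F)F'=(x,FF')$, and this right multiplication commutes with every $T_g$.

Fix $x_*\in X$. Let $\Gamma$ be the orbit closure of $(x_*,\mathrm{id})$, and put $\mathcal S=\{F:(x_*,F)\in\Gamma\}$. The orbit closure of any $(x_*,F)$ is $\Gamma F$. Hence $\Gamma\mathcal S\subseteq\Gamma$, and $\mathcal S$ is a compact monoid. Let $\mathcal K=e\mathcal Se$ be a core, and define

$$Y=\Gamma e\subseteq\Gamma,\qquad Y_x=\{F:(x,F)\in Y\}.$$

Then $Y$ is compact and invariant, and $Yk=Y$ for every $k\in\mathcal K$. Every $Y_x$ is nonempty because $X$ is minimal.

**Lemma 6 (One more head).** *$Y$ is a minimal cascade with the following properties.*

*(a) For each $x$, there is a channel $D_x$ such that $D_xF\in\mathcal K$ for all $F\in Y_x$.*

*(b) For each $\varepsilon>0$, there is one word $v$ such that, for all $x\in X$,*

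$$\delta_v(x):=\max_{F,F'\in Y_x}\ \min_{k\in\mathcal K}\|\Phi_v(x)(F-F'k)\|<\varepsilon.$$

*Proof.* By minimality and compactness, the orbit closure of $(x,\mathrm{id})$ contains a point $(x_*,D)$. It then contains $\Gamma D$, and so it contains $(x_*,eD)$. Put $D_x=eD$.

For $F\in Y_x$, the point $(x_*,D_xF)$ lies in the orbit closure of $(x,F)$, hence in $\Gamma$. Thus $D_xF\in\mathcal S$. Since $D_xF=eD_xFe$, this proves (a). That orbit closure then contains $\Gamma D_xF=YD_xF=Y$, so $Y$ is minimal.

For $k=(D_xF')^{-1}D_xF$ we have $D_x(F-F'k)=0$. Since $D_x$ is a limit of channels $\Phi_v(x)$, there is a word $v_0$ for which $O=\{x:\delta_{v_0}(x)<\varepsilon\}$ is nonempty. This set is open, because its complement is the projection of a compact set.

Apply Lemma 5 to $O$ and $v_0$ to obtain a word $v$. For each $x$, write $v=uv_0u'$ with $T_ux\in O$. We have $\Phi_u(x)Y_x\subseteq Y_{T_ux}$, and the channel accumulated along $u'$ is a contraction. Hence $\delta_v(x)\le\delta_{v_0}(T_ux)<\varepsilon$. □

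### A.6 Proof of Theorem 2

Outside the region of the theorem, $d<p^2-1$ and at least one of the following holds:

1. $d<p$;
2. $r=1$;
3. $d<2p$ and $r<p$.

Let $B$ be a circle with a disc attached by a map of degree $p$. Fix a map $\iota\colon B\to G$ that induces an isomorphism on $\pi_1$. Call a cascade $X$ *forgetful* if, for every $x\in X$ and every continuous map $f$ from $X$ to a smooth manifold, there is a word $w$ such that

$$\beta\mapsto f(T_wT_{\iota(\beta)}x)$$

is null-homotopic. A point is forgetful. A cascade with a continuous equivariant map $\tau$ to $G$ is not, since $\beta\mapsto g_w\iota(\beta)\tau(x)$ is nontrivial on $\pi_1$.

**Lemma 7 (Inheritance).** *Under these bounds on $(d,r)$, if $X$ is a forgetful minimal cascade, then the cascade $Y$ of Lemma 6 is forgetful.*

*Proof. Step 1: the blocks that could hold $p$-torsion give trivial line bundles.* Consider a block $i$ of the core with $p\mid d_i$. In case 1 there is no such block, so we may assume case 2 or 3, and in both $r<p$.

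For $y=(x,F)\in Y$, the channel $F\mathcal E_i$ has Kraus rank one. In case 2 this holds because all accumulated channels are unitary and $e=\mathrm{id}$. In case 3, the channel $\mathcal R_i(D_xF)^{-1}D_x$ is a left inverse of $F\mathcal E_i$, so Lemma 4 bounds the Kraus rank by $\lfloor d/d_i\rfloor=1$.

Let $\lambda_i(y)\subset\mathbb C^{d\times d_i}$ be the line spanned by the Kraus operator. It is the range of a rank-one Choi matrix, so $\lambda_i$ is a continuous map to projective space. By (2),

$$\lambda_i(yk)=\lambda_i(y)\,U_{k_i}\qquad(k\in\mathcal K^0).\tag{5}$$

We claim that, for every $y$ and $w$, the line bundle $g\mapsto\lambda_i(T_wT_gy)$ over $G$ is trivial. Let $\Lambda_t(g)$ be the line after the first $t$ tokens of the word $gw$, so that $\Lambda_0$ is constant. The $r$ Kraus operators of the next step are continuous in $g$ and map $\Lambda_t(g)$ into $\Lambda_{t+1}(g)$ by left multiplication. By completeness they do not all annihilate it.

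Thus $\mathrm{Hom}(\Lambda_t,\Lambda_{t+1})$ has $r$ sections without a common zero, and its dual embeds in a trivial bundle of rank $r<p$. Lemma 1 gives $\Lambda_{t+1}\cong\Lambda_t$, which proves the claim.

*Step 2: modulo the core, a suitable word makes the head depend only on $X$, up to homotopy.* Every $F\in Y_x$ satisfies $F=Fe$, and by Lemma 6(a) it is injective on the image of $e$. Linear maps with these two properties form an open subset of a vector space, on which $\mathcal K$ acts smoothly and freely. The product of this set with the ambient space of $X$ is a manifold containing $Y$.

Let $f$ be a continuous map from $Y$ to a smooth manifold. Manifolds are Euclidean neighborhood retracts, so $f$ and all the $\lambda_i$ extend to an open neighborhood $W$ of $Y$. Since $\mathcal K$ is compact, we may take $W$ to be $\mathcal K$-invariant. The quotient map $q\colon W\to W/\mathcal K$ is a principal bundle over a manifold. Embed $W/\mathcal K$ in Euclidean space as a retract of an open set, and choose $\varepsilon>0$ so that this set contains the $\varepsilon$-neighborhood of $q(Y)$.

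By Lemma 6(b) and uniform continuity of $q$ on $Y$, there is a word $v$ such that each set $qT_v(\{x\}\times Y_x)$ has diameter below $\varepsilon$. Choose a point $a_x$ in it. Since $Y$ is compact, $x$ has a neighborhood over which $qT_v$ stays at distance below $\varepsilon$ from $a_x$. A partition of unity then gives a continuous function $h_0$ on $X$ with

$$|h_0(x)-qT_v(x,F)|<\varepsilon\qquad\text{for all }(x,F)\in Y.$$

Retracting the straight-line homotopy shows that $qT_v$ is homotopic to $(x,F)\mapsto h(x)$ for a continuous $h\colon X\to W/\mathcal K$.

*Step 3: the remaining map into the core is null-homotopic.* Fix $y=(x,F)\in Y$. Since $X$ is forgetful, some word $w$ makes $\beta\mapsto h(T_wT_{\iota(\beta)}x)$ null-homotopic. Put

$$\phi(\beta)=T_vT_wT_{\iota(\beta)}y.$$

By Step 2, $q\phi$ is homotopic to a constant, which we may take to be one of its values. Lifting the homotopy deforms $\phi$ within $W$ into one $\mathcal K$-orbit in $Y$. Since $B$ is connected, the result has the form $\beta\mapsto y_0\kappa(\beta)$, with $y_0\in Y$ and $\kappa\colon B\to\mathcal K^0$.

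For each block with $p\mid d_i$, equation (5) and homotopy invariance identify $L(\kappa_i)$ with the bundle $\beta\mapsto\lambda_i(\phi(\beta))$. This is the pullback under $\iota$ of a bundle that is trivial by Step 1. By Lemma 3, $\kappa$ is therefore trivial on $\pi_1$. It lifts to the universal cover of $\mathcal K^0$, which is 2-connected, and so it is null-homotopic because $B$ is two-dimensional. Hence $\phi$ is null-homotopic in $W$, and $f\phi$ is null-homotopic. □

*Proof of Theorem 2.* By Lemma 2, it suffices to exclude a stack that carries $G$, say through $(X,\tau)$. Order its $m$ heads by layer, and let $X_i$ be the projection of $X$ to the first $i$ heads. We construct forgetful minimal cascades $Y^{(i)}$ with continuous equivariant maps $\psi_i\colon Y^{(i)}\to X_i$, starting from a point at $i=0$.

Given $Y^{(i-1)}$, pull back the selector of head $i$ through $\psi_{i-1}$. Choose $x_*\in Y^{(i-1)}$ and a state $\rho$ with $(\psi_{i-1}(x_*),\rho)\in X_i$. Let $Y^{(i)}\subseteq\Gamma$ be the cascade of Lemma 6, which is forgetful by Lemma 7. The map

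$$\psi_i(x,F)=(\psi_{i-1}(x),F[\rho])$$

is continuous and equivariant. It sends $(x_*,\mathrm{id})$ into $X_i$, so it sends all of $\Gamma$ into $X_i$.

At the end, $\tau\psi_m$ is a continuous equivariant map from a forgetful cascade to $G$, a contradiction. □

### A.7 Proof of Theorem 3

For composite $n$, an elementary statement about linear forms replaces Lemma 1.

**Lemma 8 (Linear forms).** *If $r<n$, every complex-linear map $c\colon M_n\to\mathbb C^r$ vanishes at some unitary matrix.*

*Proof.* Suppose the minimum of $\|c(U)\|$ over unitaries is positive. After a translation, it is attained at $I$. Define $C$ by $c(I)^\dagger c(M)=\operatorname{Tr}(CM)$, so that $\operatorname{Tr}C>0$. For Hermitian $H$,

$$\|c(e^{itH})\|^2=\|c(I)\|^2-2t\operatorname{Im}\operatorname{Tr}(CH)+t^2\big(\|c(H)\|^2-\operatorname{Re}\operatorname{Tr}(CH^2)\big)+O(t^3).$$

The linear term vanishes for all $H$. Hence $C$ is Hermitian, and $c$ maps the Hermitian matrices into a real hyperplane, of dimension $2r-1\le2n-3$.

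Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $C$. In an eigenbasis,

$$\operatorname{Tr}(CH^2)=\tfrac12\sum_{j,l}(a_j+a_l)|H_{jl}|^2,$$

so the positive index of this form is the number of ordered pairs with $a_j+a_l>0$. Since $\operatorname{Tr}C>0$, some $i\le(n+1)/2$ has $a_i+a_{n+1-i}>0$. All pairs with $j\le i$ and $l\le n+1-i$ are then counted, together with their transposes. This gives at least $i(2n+2-3i)$ pairs. By concavity in $i$, the count is at least

$$\min\{2n-1,\ (n+1)^2/4\}\ge2n-2.$$

Some Hermitian $H$ therefore has $c(H)=0$ and $\operatorname{Tr}(CH^2)>0$, contradicting minimality. □

*Proof of Theorem 3. One head applies the input.* By Lemma 2, we may assume that the stack carries $G$. The construction of $\chi$ and $\kappa$ in (3) does not use primality. Since $\chi$ maps $\mathcal K^0$ onto $G$, the Lie algebra of $\mathcal K^0$ is a sum of ideals $\ker d\chi\oplus\mathfrak s$, with $\mathfrak s\cong\mathfrak{su}(n)$.

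The ideal $\mathfrak s$ acts nontrivially on some block $i$, which forces $d_i=n$. Both $\chi$ and $k\mapsto k_i$ then map $\mathfrak s$ isomorphically onto $\mathfrak{su}(n)$. As $PU(n)$ has trivial center, both have the centralizer of $\mathfrak s$ as their kernel. They thus differ by an automorphism of $G$, and $\kappa_i$ is an automorphism.

This block fills its head, so that head selects unitary channels through a homeomorphism $\varphi\colon G\to PU(n)$. In particular, $L(\varphi)$ is nontrivial.

*Factoring the selector.* For each $g$, the matrices $Z_\ell=K_\ell S^{1/2}$ of this head are proportional to one another. Their entries extend from the Zariski-dense subgroup $SU(n)$ to regular functions on $SL_n(\mathbb C)$, where they remain proportional. The ring $\mathbb C[SL_n]$ is a unique factorization domain whose units are constants. Hence

$$Z_\ell=c_\ell Z,$$

where the $c_\ell$ are regular and the matrix $Z$ has coprime regular entries. The factorization is unique up to a constant.

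Since $S\succ0$, the $c_\ell$ have no common zero on $SU(n)$, and $Z$ is invertible there, with a polar part that represents $\varphi$. By uniqueness, the center of $SU(n)$ acts on all the $c_\ell$ through one character. This character is nontrivial, since otherwise $Z$ would descend to $G$ and its polar part would trivialize $L(\varphi)$.

Fix an additive total order on weights that refines dominance. For a nonzero regular function $f$, let $\operatorname{top}(f)$ be the largest highest weight in its expansion into matrix coefficients. The graded ring associated with this filtration is an integral domain (Popov, 1987), so

$$\operatorname{top}(ff')=\operatorname{top}(f)+\operatorname{top}(f').$$

The entries of $Z_\ell$ involve only the highest weights $0$ and $\varpi_1+\varpi_{n-1}$, where the $\varpi_j$ are the fundamental weights. Since its central character is nontrivial, each nonzero $c_\ell$ has top weight $\varpi_1$ or $\varpi_{n-1}$, the same for all $\ell$. Each of these is the least dominant weight with its central character. The $c_\ell$ are therefore all linear in $U$, or all linear in $\overline U$. They have no common zero on $U(n)$, so Lemma 8 gives $r\ge n$. □

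## B RELATED WORK

**Continuous representatives.** Zhou et al. (2019) brought the discontinuity of quaternion representations to the attention of the learning community. The closest precursor of our results is Gavorová et al. (2020), who rule out a continuous choice of unitary representative in their study of controlled oracles. Their observation covers one head with $d=n$ and $r=1$ that is required to apply $\mathrm{Ad}_g$ at each step. They also use the $n$ charts given by the first column of $U$, which underlie our constructions. Theorems 1 and 2 determine the necessary number of operators at every head dimension, and they assume nothing about how the product is encoded.

**Depth and group tracking.** Shakerinava et al. (2026) analyze the groups that stacks of diagonal SSMs can track, and Heo et al. (2026) study depth through Lie algebras. Jia (2026) uses compact closures of transition groups to study finite-group tracking. Our obstruction is invisible to the Lie algebra. The group $SU(p)$ has the same Lie algebra as $PU(p)$, yet heads of dimension $p+1$ track it with the single continuous Kraus operator $1\oplus U$.

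**Tools.** Lemma 6 adapts the decomposition of minimal flows into proximal and isometric extensions (Ellis et al., 1975) to input-driven channels. The covering count in Lemma 5 follows the style of the entropy estimates of Bowen (1971). Channels with finite memory depth, which are related to our buffer, were studied by Ahlbrecht et al. (2012).
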